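# A SHARP THRESHOLD FOR NONSUMMABLE INERTIA AND RELATIVE ERRORS IN FINITE DIMENSIONAL SECTORIAL MONOTONE INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point method with constant step size, perturbed in an arbitrary direction at every iteration. The norm of the perturbation is at most a fixed fraction $\theta$ of either the current step (a relative error) or the previous step (inertia passed through nonexpansive mappings). Suppose that the maximal monotone operator acts on $\mathbb R^d$, has a zero, and is sectorial of angle $\varphi<\pi/2$. We prove that the iterates have finite length and converge to a zero whenever $\theta<\cos\varphi$. No potential, error bound or corrective step is needed. The iterates can be unbounded in $\mathbb R^3$ when $\theta\ge\cos\varphi$, and in infinite dimensions for every $\theta>0$. As an application, we obtain a self-adaptive Tseng method with untruncated inertia for finite dimensional split inclusions with sectorial operators.

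*2020 Mathematics Subject Classification:* 47H05, 47J25, 52A40, 65K15.

*Keywords:* Inertial term, relative error, sectorial operator, Tseng method, finite length.

## 1. Introduction

Let $H$ be a real Hilbert space and let $M:H\to2^H$ be maximal monotone. The monotone inclusion problem is to find

$$x\in H\quad\text{such that}\quad 0\in Mx. \tag{1.1}$$

It covers convex minimization and monotone variational inequalities. In a product space it also covers the solvable instances of Moudafi's split monotone inclusion problem [14]: find

$$x\in H_1\quad\text{such that}\quad 0\in(B+B_1)x\quad\text{and}\quad 0\in(A+A_1)(Tx). \tag{1.2}$$

Here $T:H_1\to H_2$ is bounded and linear, $A,B$ are monotone and Lipschitz continuous, and $A_1,B_1$ are maximal monotone.

Many methods for these problems are built on the iteration

$$x_{n+1}=J^M_\lambda(x_n+e_n),\qquad J^M_\lambda=(I+\lambda M)^{-1},\qquad n\ge1, \tag{1.3}$$

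where $e_n$ is a computational error or a deliberate extrapolation. Rockafellar [16] considered errors with $\|e_n\|\le\theta_n\|x_{n+1}-x_n\|$ and $\sum\theta_n<\infty$. Solodov and Svaiter [17] showed that a constant tolerance,

$$\|e_n\|\le\theta\|x_{n+1}-x_n\|\quad\text{for all } n, \tag{1.4}$$

can destroy convergence, and they restored it with an extra projection step. For subdifferentials, (1.4) with $\theta<1$ gives a descent method. Attouch, Bolte and Svaiter [3] proved that bounded descent sequences of this kind have finite length under the Kurdyka–Łojasiewicz inequality. That inequality can fail even for smooth convex functions [6, 7].

For the inertial choice $e_n=\theta(x_n-x_{n-1})$, Alvarez and Attouch [1] proved weak convergence when a zero exists and $\theta<1/3$. Mzimela, Mebawondu, Maharaj, Izuchukwu and Narain [15] proposed a Tseng method for (1.2) with additional fixed point constraints. Its inertial term is $\theta_n(S_nx_n-S_nx_{n-1})$, where the $S_n$ are arbitrary nonexpansive mappings. This term can point in any direction, so $0\le\theta_n\le\theta$ gives only

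$$\|e_n\|\le\theta\|x_n-x_{n-1}\|\quad\text{for all } n. \tag{1.5}$$

**Remark 1.1.** In [15], $\theta_n$ is truncated so that $\theta_n\|x_n-x_{n-1}\|$ stays below a null sequence chosen in advance. Like Rockafellar's summability condition, this removes the perturbation on a fixed schedule. When can the schedule be dropped, and how large can $\theta$ then be?

We answer this question in terms of the angle of the operator. A smooth map is $\varphi$-sectorial if the numerical ranges of its Jacobians lie in the sector $|\arg z|\le\varphi$. Definition 2.1 extends this to set-valued operators. Subdifferentials are $0$-sectorial, and maximal monotone operators that are $p$-cyclically monotone, $p\ge3$, are $(\pi/p)$-sectorial.

**Theorem 1.2.** *Let $0\le\varphi<\pi/2$, $\theta\ge0$ and $\lambda>0$.*

(i) *Suppose that $\theta<\cos\varphi$ and that $M$ is a $\varphi$-sectorial maximal monotone operator on $\mathbb R^d$ with a zero. Then every sequence satisfying (1.3) and one of (1.4), (1.5) has $\sum\|x_{n+1}-x_n\|<\infty$ and converges to a zero of $M$.*

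(ii) *If $\theta\ge\cos\varphi$, then some Lipschitz $\varphi$-sectorial operator on $\mathbb R^3$ with a zero admits an unbounded sequence satisfying (1.3), (1.4) and (1.5).*

The closest results on finite length concern self-contracted curves. Manselli and Pucci [13] and Daniilidis, David, Durand-Cartagena and Lemenant [10] bounded the length of convex gradient curves, and [10] also treats exact proximal sequences. There are extensions to proximal gradient sequences [5], to other norms [18], and to curves that violate self-contractedness by a relative amount below $1/d$ [11]. The algorithmic applications of these results rest on the convex sublevel sets of a potential, which a sectorial operator need not have. To our knowledge, finite length for general sectorial operators is new even when $e_n=0$.

Two inequalities take the place of the potential. Lemma 4.1 is a quantitative substitute for cyclic monotonicity, and yields square summable steps. Lemma 4.3 limits the growth of the convex hull of an arbitrary polygonal path, and allows us to pass to summable steps.

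Section 2 introduces sectorial operators. Section 3 states a Tseng method with untruncated inertia, and Section 4 contains the convergence proofs. Section 5 deduces Theorem 1.2(i) and treats flows and split problems. Section 6 gives the counterexamples, and Section 7 concludes.

## 2. Preliminaries

Unless otherwise stated, $\mathbb R^d$ carries the Euclidean norm. Let $M$ be maximal monotone, with graph $G(M)$ and zero set $Z$. We use the following facts from [4].

The graph is closed, and $Z$ is closed and convex. The resolvent $J_\tau=J^M_\tau$ is everywhere defined, depends continuously on $\tau>0$, and satisfies

$$\|J_\tau x-J_\tau y\|^2+\|(I-J_\tau)x-(I-J_\tau)y\|^2\le\|x-y\|^2. \tag{2.1}$$

The Yosida approximation $M_\tau=(I-J_\tau)/\tau$ has graph $\{(x+\tau g,g):(x,g)\in G(M)\}$. In particular, $M_\tau x\in M(J_\tau x)$ and $\|M_\tau x\|\le\operatorname{dist}(x,Z)/\tau$. Adding an everywhere defined continuous monotone map preserves maximality.

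We call $M$ *$p$-cyclically monotone* if $\sum_{j=1}^p\langle g_j,x_j-x_{j-1}\rangle\ge0$ whenever $(x_j,g_j)\in G(M)$ and $x_0=x_p$.

**Definition 2.1.** For $0\le\varphi<\pi/2$, let $\mathcal S_\varphi$ be the closed convex cone of real $d\times d$ matrices $D$ such that, for all $u,w\in\mathbb R^d$,

$$\langle Du,u\rangle\ge0,\qquad|\langle Du,w\rangle-\langle Dw,u\rangle|\le\tan\varphi\,\big(\langle Du,u\rangle+\langle Dw,w\rangle\big). \tag{2.2}$$

A *$\varphi$-sectorial map* is a locally Lipschitz map $\mathbb R^d\to\mathbb R^d$ whose Jacobian lies in $\mathcal S_\varphi$ almost everywhere. A maximal monotone operator $M$ is *$\varphi$-sectorial* if there are $\varphi$-sectorial maps $\Phi_k$ such that every point of $G(M)$ is the limit of a sequence $(x_k,\Phi_kx_k)$.

Condition (2.2) is the usual sector condition on the complex numerical range [12]. It is closely related to the angle-boundedness studied by Brezis and Browder [8]. By mollification, a $\varphi$-sectorial map is a locally uniform limit of smooth ones, and hence is monotone. The linear case of part (a) below is due to Asplund [2].

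**Lemma 2.2.**

(a) *A maximal monotone operator that is $p$-cyclically monotone, $p\ge3$, is $(\pi/p)$-sectorial.*

(b) *The subdifferential of a proper lower semicontinuous convex function is $0$-sectorial.*

(c) *The $\varphi$-sectorial operators are stable under positive multiples, Cartesian products, and addition of a $\varphi$-sectorial map.*

*Proof.* (a) Take $\Phi_k=M_{1/k}$. Since $\sum\langle g_j,g_j-g_{j-1}\rangle\ge0$ around any cycle, $\Phi_k$ is $p$-cyclically monotone. So is its Jacobian $D$, wherever it exists. Put $\vartheta=2\pi/p$ and test with $x_j=\cos(j\vartheta)u+\sin(j\vartheta)w$. This gives

$$(1-\cos\vartheta)\big(\langle Du,u\rangle+\langle Dw,w\rangle\big)+\sin\vartheta\,\big(\langle Du,w\rangle-\langle Dw,u\rangle\big)\ge0.$$

Setting $w=0$ gives the first part of (2.2). Interchanging $u$ and $w$ gives the second, with $\varphi=\pi/p$.

(b) The preceding argument applies for every $p$, with the same maps $\Phi_k$.

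(c) Apply the same operations to the approximating maps. □

## 3. Proposed algorithm

We combine Tseng's step [19] with the inertial term and the step size rule used in [15].

**Assumption 3.1.**

**Condition A.**

(1) $F:\mathbb R^d\to\mathbb R^d$ is monotone and Lipschitz continuous, and $F_1$ is maximal monotone on $\mathbb R^d$.

(2) $M=F+F_1$ has a zero and is $\varphi$-sectorial for some $\varphi\in[0,\pi/2)$.

(3) Each $S_n:\mathbb R^d\to\mathbb R^d$ is nonexpansive.

**Condition B.** The parameters satisfy $\mu>0$, $0\le\theta_n\le\theta$ and $\theta+9\mu<\cos\varphi$.

**Algorithm 3.2. Initialization:** Take $x_0,x_1\in\mathbb R^d$ and $\lambda_1>0$. For $n\ge1$, perform the following steps.

**Step 1:** Set $w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1})$.

**Step 2:** Set
$$y_n=J^{F_1}_{\lambda_n}(w_n-\lambda_nFw_n),\qquad x_{n+1}=y_n+\lambda_n(Fw_n-Fy_n).$$

**Step 3:** If $Fw_n=Fy_n$, set $\lambda_{n+1}=\lambda_n$. Otherwise set
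$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|}\Big\}.$$

**Remark 3.3.** (1) Every constant inertial parameter below $\cos\varphi$ is allowed when $\mu$ is small enough. No other constant is allowed in general (Remark 6.3). We do not claim that the factor $9$ is optimal.

(2) The method does not use a Lipschitz constant $L_F>0$ of $F$. The step sizes are nonincreasing and at least $\min\{\lambda_1,\mu/L_F\}$. Thus

$$\lambda_n\to\lambda>0,\qquad\|Fw_n-Fy_n\|\le\frac{\mu}{\lambda_{n+1}}\|w_n-y_n\|. \tag{3.1}$$

## 4. Convergence analysis

The first lemma is proved by constructing a multiplier, in the spirit of Zames and Falb [21]. The multiplier comes from the mixed boundary value problem of a Hall plate, whose treatment by conformal mapping goes back to Wick [20].

**Lemma 4.1.** *Let $M$ be $\varphi$-sectorial. Let $(x_n,g_n)\in G(M)$ for $1\le n\le N$, and put $x_0=x_N$ and $v_n=x_n-x_{n-1}$. Then*

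$$\sum_{n=1}^N\|v_n+g_n\|^2\ge\cos^2\varphi\sum_{n=1}^N\|v_n\|^2. \tag{4.1}$$

*Proof.* The inequality passes to limits and is trivial for $N=1$. We may therefore assume that $N\ge2$, $\varphi>0$, and $g_n=\Phi(x_n)$ for a smooth $\varphi$-sectorial map $\Phi$. Put $\alpha=\varphi/\pi$. Equip the $N$-periodic sequences in $\mathbb R^d$ with the $\ell^2$ inner product over one period, and let $V$ be the subspace of sequences with sum zero. Note that $v\in V$.

*Step 1: the multiplier.* For $r\in V$, define

$$R(z)=\frac\pi N\sum_{m=1}^Nr_m\cot\frac{\pi(z-m)}N,\qquad(Kr)_n=\int_0^{1/2}\tan^\alpha(\pi s)\,R(n+s)\,ds.$$

The operator $K$ is given by a real circulant matrix. Since the cotangent is odd,

$$(K^{\mathsf T}r)_n=-\int_0^{1/2}\tan^\alpha(\pi s)\,R(n-s)\,ds. \tag{4.2}$$

For a scalar Fourier mode $r_m=e^{i\omega m}$, with $\omega=2\pi j/N$ and $0<j<N$, we have

$$R(z)=\frac{\pi e^{i(\omega-\pi)z}}{\sin\pi z}.$$

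Indeed, both sides are $N$-periodic, have the same simple poles and residues, and tend to zero as $|\operatorname{Im}z|\to\infty$. The eigenvalues of $K$ on $V$ are therefore

$$k(\omega)=\pi\int_0^{1/2}\tan^\alpha(\pi s)\frac{e^{i(\omega-\pi)s}}{\sin\pi s}\,ds.$$

Recall that $\int_0^{\pi/2}\tan^bt\,dt=\pi/(2\cos(\pi b/2))$ for $|b|<1$. Since $|\omega-\pi|s\le\pi s\le\pi/2$,

$$\operatorname{Re}k(\omega)\ge\int_0^{\pi/2}\tan^{\alpha-1}t\,dt=\frac{\pi}{2\sin(\varphi/2)},\qquad|\operatorname{Im}k(\omega)|\le\int_0^{\pi/2}\tan^\alpha t\,dt=\frac\pi{2\cos(\varphi/2)}.$$

Thus $k(\omega)\ne0$ and $|\arg k(\omega)|\le\varphi/2$. The operator $U=K(K^{\mathsf T})^{-1}$ on $V$ is diagonal in the Fourier basis, with eigenvalues $k(\omega)/\overline{k(\omega)}$. Hence

$$\|Uv\|=\|v\|,\qquad\langle Uv,v\rangle\ge\cos\varphi\,\|v\|^2. \tag{4.3}$$

*Step 2: a harmonic extension.* Choose $r\in V$ with $\sin\varphi\,K^{\mathsf T}r=v$. The function $\tan\pi z$ maps the upper half-plane into itself. Using the principal power, let $W$ be a $\mathbb C^d$-valued primitive there of

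$$W'(z)=i\tan^\alpha(\pi z)R(z),\qquad z=t+iy.$$

Because $\sum r_m=0$, $W'$ decays exponentially as $y\to\infty$. It follows that $W$ is $N$-periodic. The singularities of $W'$ have order $1-\alpha$ at the integers and order $\alpha$ at the half-integers. So $W$ is bounded and continuous up to the real axis, and for $0<y\le1$ the functions $W'(\cdot+iy)$ have a common integrable majorant on $[0,N]$.

Put $X=\operatorname{Re}W$ and $Y=\operatorname{Re}(e^{-i\varphi}W)$. On the real axis,

$$\begin{aligned}&X_t=0,&&Y_t=\sin\varphi\,|\tan\pi t|^\alpha R(t)&&\text{on }(n,n+\tfrac12),\\&X_t=-\sin\varphi\,|\tan\pi t|^\alpha R(t),&&Y_t=0&&\text{on }(n-\tfrac12,n).\end{aligned}$$

By (4.2), $X(n)-X(n-1)=v_n$. We can thus choose the constant of integration so that $X=x_n$ on $[n,n+\frac12]$.

*Step 3: positivity.* Let $I(y)=\int_0^N\langle\Phi(X),Y_t\rangle\,dt$. The Cauchy–Riemann equations give

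$$Y_t=\cos\varphi\,X_t-\sin\varphi\,X_y,\qquad Y_y=\sin\varphi\,X_t+\cos\varphi\,X_y.$$

Write $D$ for the Jacobian of $\Phi$ at $X$. Integration by parts in $t$ and (2.2) yield, for $y>0$,

$$\begin{aligned}I'(y)&=\int_0^N\big(\langle DX_y,Y_t\rangle-\langle DX_t,Y_y\rangle\big)dt\\&=\int_0^N\Big[\cos\varphi\big(\langle DX_y,X_t\rangle-\langle DX_t,X_y\rangle\big)-\sin\varphi\big(\langle DX_t,X_t\rangle+\langle DX_y,X_y\rangle\big)\Big]dt\le0.\end{aligned}$$

Since $I(y)\to0$ as $y\to\infty$, dominated convergence gives

$$0\le I(0+)=\sin\varphi\,\langle g,Kr\rangle=\langle g,Uv\rangle.$$

By (4.3), $\|v+g\|\,\|v\|\ge\langle v+g,Uv\rangle\ge\cos\varphi\,\|v\|^2$. □

Write $c=\cos\varphi$. A *chain* from $x$ to $x'$ is a list $(x_j,g_j)\in G(M)$, $1\le j\le k$, with $x_k=x'$. With $x_0=x$, its *cost* is

$$\sum_{j=1}^k\big(\|x_j-x_{j-1}+g_j\|^2-c^2\|x_j-x_{j-1}\|^2\big).$$

Costs add under concatenation. Lemma 4.1 says that a closed chain has nonnegative cost.

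**Lemma 4.2.** *Let $M$ be maximal monotone, $(x',g')\in G(M)$ and $b>0$.*

(a) *If $(x,g)\in G(M)$ and $\|g\|,\|g'\|\le b$, then some chain from $x$ to $x'$ costs at most $49b\|x-x'\|+49b^2$.*

(b) *If $\|g'\|\le cb/2$, then for every $x\in\mathbb R^d$ some chain from $x$ to $x'$ costs at most $49b\|x-x'\|+50b^2$.*

*Proof.* (a) If $x=x'$, one step suffices. Otherwise put $\tau=\|x-x'\|/b$ and $k=\lceil\tau\rceil$. The segment from $x+\tau g$ to $x'+\tau g'$ has length at most $3\tau b$. Divide it equally by points $\xi_0,\dots,\xi_k$, and take $x_j=J_\tau\xi_j$ and $g_j=M_\tau\xi_j$. By (2.1), $\|x_j-x_{j-1}\|\le3b$ and $\|g_j-g\|\le3b$. So each of the $k\le\tau+1$ steps costs at most $49b^2$.

(b) Put $x_0=x$, $x_j=J_1(x_{j-1}+g')$ and $g_j=x_{j-1}-x_j+g'\in Mx_j$. Since $x'=J_1(x'+g')$, (2.1) gives

$$\|x_j-x'\|^2+\|x_j-x_{j-1}\|^2\le\|x_{j-1}-x'\|^2.$$

Hence there is a first $k\ge1$ with $\|x_k-x_{k-1}\|\le b/2$. Step $j$ costs $\|g'\|^2-c^2\|x_j-x_{j-1}\|^2$. This is nonpositive for $j<k$ and at most $b^2$ for $j=k$. As $\|g_k\|\le b$ and $\|x_k-x'\|\le\|x-x'\|$, part (a) completes the chain. □

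The next lemma is purely geometric. Its proof uses a Calderón–Zygmund stopping time. The power of $D$ in the bound will be essential.

**Lemma 4.3.** *For each $d$ there is $C_d$ with the following property. Let $K\subset\mathbb R^d$ be closed and convex, $x_0\in K$ and $x_1,\dots,x_N\in\mathbb R^d$. Put $L=\sum_{n=1}^N\|x_n-x_{n-1}\|$ and $D=\max_n\operatorname{dist}(x_n,K)$. Then*

$$S:=\sum_{n=1}^N\operatorname{dist}\big(x_n,\operatorname{conv}(K\cup\{x_0,\dots,x_{n-1}\})\big)\le C_d\,D^{2^{-d}}L^{1-2^{-d}}. \tag{4.4}$$

*Proof.* By equivalence of norms, we may measure $S$, $D$ and $L$ in the $\ell^1$ norm. Replace $K$ by the convex hull of $x_0$ and of points of $K$ nearest to the $x_n$. This makes $K$ compact, preserves $D$, and does not decrease $S$. We may assume that $S>0$ and, by scaling, that $L=1$. Then $S\le1$.

Let $\gamma:[0,1]\to\mathbb R^d$ parametrize the polygonal path by length. For $u\in Q=[-1,1]^d$, put

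$$h_t(u)=\max\{\langle u,x\rangle:x\in K\cup\gamma([0,t])\}.$$

This function is convex in $u$ and nondecreasing in $t$, and $h_1-h_0\le D$.

For $\delta\in\{1,\frac12,\frac14,\dots\}$, tile $Q$ by closed cubes of side $\delta$. For such a cube $E$ and a closed dyadic interval $I=[I^-,I^+]\subset[0,1]$, set

$$\Delta(E,I)=\max_E\,(h_{I^+}-h_{I^-}).$$

Call $(E,I)$ *heavy* if $\Delta(E,I)\ge4\delta|I|$. Call it *maximal* if, in addition, no larger dyadic interval containing $I$ forms a heavy pair with $E$. For fixed $E$, the intervals of the maximal pairs do not overlap. Hence

$$\Lambda(\delta):=\sum_{(E,I)\text{ maximal}}|I|\le(2/\delta)^d. \tag{4.5}$$

For each heavy pair, fix a *witness* $(u,\tau)\in E\times I$ such that

$$\langle u,\gamma(\tau)\rangle=h_{I^+}(u)=h_{I^-}(u)+\Delta(E,I). \tag{4.6}$$

*Step 1. If $D<4\delta$ and the pairs $(E,I_j)$ are heavy with nonoverlapping intervals, then*

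$$\sum_j\Delta(E,I_j)\le9\delta\sum_{I:\,(E,I)\text{ maximal}}|I|. \tag{4.7}$$

Consider finitely many of these intervals $I_1,\dots,I_m$, listed from left to right, inside one maximal interval $I$. Let $(u_j,\tau_j)$ be their witnesses. For $j\ge2$,

$$\Delta(E,I_j)\le\langle u_j,\gamma(\tau_j)-\gamma(\tau_{j-1})\rangle\le\langle u_1,\gamma(\tau_j)-\gamma(\tau_{j-1})\rangle+\delta(\tau_j-\tau_{j-1}).$$

Summing and using (4.6) for $j=1$, we get

$$\sum_{j=1}^m\Delta(E,I_j)\le\langle u_1,\gamma(\tau_m)\rangle-h_{I_1^-}(u_1)+\delta|I|\le\Delta(E,I)+\delta|I|.$$

Since $D<4\delta$, we have $I\ne[0,1]$. The dyadic parent of $I$ is not heavy with $E$, so $\Delta(E,I)<8\delta|I|$. This proves (4.7).

*Step 2. If $D<4\delta\le S/2$, then $\Lambda(\delta)\ge S/(18\delta)$.*

Let $d_n$ be the $n$th term of $S$, and let $[t_{n-1},t_n]$ be the parameter interval of the $n$th edge. The positive terms with $d_n\ge\frac S2(t_n-t_{n-1})$ add up to at least $S/2$. For each of them, separation gives $u\in Q$ with $\langle u,x_n\rangle-h_{t_{n-1}}(u)=d_n$.

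On this edge, $\langle u,\gamma(t)\rangle$ is affine with slope at least $S/2\ge4\delta$. It equals $h_t(u)$ on a final subinterval, over which it increases by $d_n$. Decompose the interior of that subinterval into nonoverlapping dyadic intervals. Together with a cube containing $u$, they form heavy pairs whose values of $\Delta$ add up to at least $d_n$. Summing (4.7) over the cubes gives $S/2\le9\delta\Lambda(\delta)$.

*Step 3. Put $B=4^d(4d+3)^d$ and $b=(9\cdot10^dd!)^{-1}$. If $0\le i<d$ and the side lengths satisfy $D<4\delta'\le\delta$, then*

$$\Lambda(\delta')\ge b\,(\delta/\delta')^{i+2}\big(\Lambda(\delta)-B\delta^{-i}\big). \tag{4.8}$$

Write the maximal pairs at scale $\delta$ as $p=(E_p,I_p)$, with witnesses $(u_p,\tau_p)$. Let $V_p$ be the closure of

$$\Big\{\frac{u_q-u_p}{\|u_q-u_p\|_\infty}:\ q\text{ maximal},\ I_q\subset I_p,\ \|u_q-u_p\|_\infty\ge2\delta\Big\}.$$

Call $p$ *flat* if there is a set $J$ of $i$ coordinates such that $\sum_{j\in J}|w_j|\ge\frac12$ for every $w\in V_p$.

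We first count the flat pairs. Fix a time $t$ that is not a dyadic rational. The maximal pairs with $t\in I_p$ have distinct cubes and nested intervals. Suppose that two of them are flat with the same $J$, and that their cubes have the same projection to the coordinates in $J$. Flatness of the pair with the larger interval shows that their witnesses satisfy $\|u_q-u_p\|_\infty\le2d\delta$. So at most $(4d+3)^d$ pairs correspond to each $J$ and each projection. There are at most $2^d$ sets $J$ and $(2/\delta)^i$ projections. Integrating in $t$ gives

$$\sum_{p\text{ flat}}|I_p|\le B\delta^{-i}. \tag{4.9}$$

Now let $p$ be a pair that is not flat. Let $m_j$ be the largest absolute value of a $j\times j$ minor with columns taken from $V_p$, and put $m_0=1$. Suppose that $m_{j+1}<m_j/2$ for some $j\le i$, and let $J$ be the row set of a minor attaining $m_j$. Given $w\in V_p$, choose $l$ with $|w_l|=1$. If $l\notin J$, border this minor with row $l$ and column $w$. Expansion along that column gives

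$$m_j\le m_{j+1}+m_j\sum_{s\in J}|w_s|.$$

Thus $\sum_{s\in J}|w_s|\ge\frac12$, which also holds if $l\in J$. Enlarging $J$ would make $p$ flat. Consequently $m_{i+1}\ge2^{-d}$. Choose $w^1,\dots,w^{i+1}\in V_p$ attaining $m_{i+1}$.

The function $\psi(u)=\langle u,\gamma(\tau_p)\rangle-h_{I_p^-}(u)$ is continuous and concave. It satisfies $\psi\le h_{I_p^+}-h_{I_p^-}$ and $\psi(u_p)\ge4\delta|I_p|$. If $I_q\subset I_p$, then (4.6), first for $q$ and then for $p$, gives

$$\psi(u_q)\ge\langle u_q,\gamma(\tau_p)-\gamma(\tau_q)\rangle\ge\langle u_q-u_p,\gamma(\tau_p)-\gamma(\tau_q)\rangle\ge-\|u_q-u_p\|_\infty|I_p|.$$

By concavity, every $w\in V_p$ satisfies

$$\psi(u_p+\delta w)\ge\tfrac12\psi(u_p)-\delta|I_p|\ge\delta|I_p|.$$

So $\psi\ge\delta|I_p|$ on the simplex in $Q$ with vertices $u_p,\ u_p+\delta w^1,\dots,u_p+\delta w^{i+1}$.

Some projection of this simplex to $i+1$ coordinates has volume at least $\delta^{i+1}/(2^dd!)$. The simplex therefore meets at least $(\delta/\delta')^{i+1}/(2^dd!)$ cubes $E'$ of side $\delta'$. Each satisfies $\Delta(E',I_p)\ge\delta|I_p|$, so $(E',I_p)$ is heavy. A given $E'$ arises from at most $5^d$ different cubes $E_p$, and for each of those cubes the intervals do not overlap. By (4.7) at scale $\delta'$,

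$$\frac{(\delta/\delta')^{i+1}}{2^dd!}\,\delta\sum_{p\text{ not flat}}|I_p|\le5^d\cdot9\delta'\Lambda(\delta').$$

Together with (4.9), this is (4.8).

*Step 4: conclusion.* Choose a power of two $\kappa\le\min\{b/2,1/(36B)\}$, depending only on $d$. Choose a power of two $\delta_0\in(\kappa S/2,\kappa S]$, and put $\delta_{i+1}=\kappa\delta_i^2$.

Suppose that $D<4\delta_d$. Step 2 gives $\Lambda(\delta_0)\ge2B$. If $i<d$ and $\Lambda(\delta_i)\ge2B\delta_i^{-i}$, then (4.8) gives

$$\Lambda(\delta_{i+1})\ge bB\delta_i^2\delta_{i+1}^{-i-2}\ge2B\delta_{i+1}^{-i-1}.$$

Hence $\Lambda(\delta_d)\ge2B\delta_d^{-d}$, contrary to (4.5). Therefore

$$D\ge\kappa\delta_d=(\kappa\delta_0)^{2^d}\ge(\kappa^2S/2)^{2^d},$$

which proves (4.4). □

We now prove a convergence theorem that covers both kinds of perturbation. The numbers $r_n$ record the part of the error allowance carried over to later steps.

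**Theorem 4.4.** *Let $M$ be a $\varphi$-sectorial operator on $\mathbb R^d$ with zero set $Z\neq\emptyset$. Let $\lambda>0$, $0\le\theta<\cos\varphi$ and $0\le\rho<1$. Suppose that $y_n\in\mathbb R^d$ and $r_n\ge0$ for $n\ge0$. Put $v_n=y_n-y_{n-1}$, and suppose that for $n\ge1$ there is $g_n\in My_n$ with*

$$\|v_n+\lambda g_n\|^2+r_n^2\le\theta^2\|v_n\|^2+\rho\,r_{n-1}^2. \tag{4.10}$$

*Then $\{y_n\}$ converges to a point of $Z$, and*

$$\sum_{n\ge1}\|v_n\|\le C\Big(\|v_1\|+r_0+\sup_{n\ge1}\operatorname{dist}(y_n,Z)\Big)<\infty, \tag{4.11}$$

*where $C$ depends only on $d,\varphi,\theta,\rho$.*

*Proof.* Replacing $M$ by $\lambda M$, assume that $\lambda=1$. Put

$$a=\min\{c^2-\theta^2,1-\rho\}\in(0,1],\qquad s_n=(\|v_n\|^2+r_{n-1}^2)^{1/2}.$$

By (4.10), we have $r_n\le s_n$, $\|g_n\|\le2s_n$ and

$$\sum_{n=m+1}^N\big(\|v_n+g_n\|^2-c^2\|v_n\|^2\big)\le s_m^2-a\sum_{n=m+1}^Ns_n^2\qquad(1\le m\le N). \tag{4.12}$$

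If $s_n=0$, then $g_n=0$ and $r_n=0$. Monotonicity gives $\langle g_{n+1},v_{n+1}\rangle\ge0$, so (4.10) forces $s_{n+1}=0$. The sequence is then constant from that point on. In particular, we may assume that $s_1>0$.

*Step 1: $s_n\to0$.* Fix $x^*\in Z$ and a chain from $x^*$ to $y_1$, of cost $C_0$. Continue along $y_2,\dots,y_N$, and return to $x^*$ by Lemma 4.2(b) with $g'=0$. The cost of the return tends to at most zero as $b\to0$. Lemma 4.1 and (4.12) give $a\sum_{n=2}^Ns_n^2\le C_0+s_1^2$ for every $N$.

*Step 2: the length travelled while $s_n$ halves.* For $k\ge0$, define

$$\sigma_k=2^{-k}s_1,\qquad m_k=\min\{n\ge1:s_n\le\sigma_k\},\qquad z_k=y_{m_k},\qquad\ell_k=\sum_{m_k<n\le m_{k+1}}\|v_n\|.$$

Then $\sum_k\ell_k=\sum_{n\ge2}\|v_n\|$. Let $E_k=\sum_{m_k<n\le m_{k+1}}s_n^2$. Since $s_n>\sigma_k/2$ for $n<m_{k+1}$,

$$\ell_k\le2E_k/\sigma_k+\sigma_k/2.$$

Put $\varepsilon=ac/400$. Let $(\bar z,h)\in G(M)$ satisfy $\|h\|\le\varepsilon\sigma_k$, and write $\delta=\|z_k-\bar z\|$. Form a closed chain in three parts:

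- go from $\bar z$ to $z_k$ by Lemma 4.2(a), with $b=2\sigma_k$;
- follow the given sequence from $z_k$ to $z_{k+1}$;
- return to $\bar z$ by Lemma 4.2(b), with $b=a\sigma_k/200$.

Since $\|z_{k+1}-\bar z\|\le\delta+\ell_k$, Lemma 4.1 and (4.12) give

$$aE_k\le200\sigma_k^2+100\sigma_k\delta+\tfrac14a\sigma_k\ell_k.$$

Combining the last two displayed inequalities, we obtain

$$\ell_k\le(801\sigma_k+400\delta)/a. \tag{4.13}$$

*Step 3: approximate separation.* If $\|M_1z_k\|\le\varepsilon\sigma_k$, apply (4.13) with $\bar z=J_1z_k$, for which $\delta\le\varepsilon\sigma_k$, and set $\delta_k=0$.

Otherwise, continuity in $\tau$ and $M_\tau z_k\to0$ as $\tau\to\infty$ give $\tau$ with $\|M_\tau z_k\|=\varepsilon\sigma_k$. In this case take $\bar z_k=J_\tau z_k$, and write $z_k-\bar z_k=\delta_k\nu_k$ with $\delta_k>0$ and $\|\nu_k\|=1$. Then $\varepsilon\sigma_k\nu_k\in M\bar z_k$. In both cases,

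$$\ell_k\le C_*(\delta_k+\sigma_k),\qquad C_*=802/a. \tag{4.14}$$

Put $\beta=2^{-d-1}$. Choose an integer $p\ge1$ so large that $\eta=2^{1-p}/\varepsilon$ satisfies

$$\eta\le\tfrac12,\qquad9p\,C_*C_{d+1}\,\eta^\beta\le\tfrac12. \tag{4.15}$$

Suppose that $\delta_k>0$. Monotonicity gives

$$\langle\nu_k,z_k-x^*\rangle\ge\delta_k\qquad(x^*\in Z). \tag{4.16}$$

For $j\ge k+p$ we have $\|g_{m_j}\|\le2\sigma_j\le\eta\varepsilon\sigma_k$. Monotonicity then gives $\langle\nu_k,z_j-\bar z_k\rangle\le\eta\|z_j-\bar z_k\|$. With $t_k=\sum_{i<k}\ell_i$, it follows that

$$\langle\nu_k,z_k-z_j\rangle+\eta(t_j-t_k)\ge\delta_k/2\qquad(j\ge k+p). \tag{4.17}$$

*Step 4: summing the lengths.* Fix $N\ge1$, and put $L=t_N$ and $D=\max_{k<N}\operatorname{dist}(z_k,Z)$. We claim that

$$L\le\max\{D/\eta,\ 4C_*s_1\}. \tag{4.18}$$

We may suppose that $D\le\eta L$. In $\mathbb R^{d+1}$, set

$$K=Z\times\{0\},\qquad\hat z_k=\big(z_k,\eta(L-t_k)\big)\quad(0\le k<N).$$

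The extra coordinate turns (4.17) into exact separation. Testing with $(\nu_k,1)$ and using (4.16) and (4.17), we get

$$\operatorname{dist}\big(\hat z_k,\operatorname{conv}(K\cup\{\hat z_j:k+p\le j<N\})\big)\ge\delta_k/3.$$

This also holds trivially when $\delta_k=0$.

List the points $\hat z_k$ of one nonempty residue class modulo $p$ in decreasing order of $k$. Precede the list by the projection of its first point onto $K$. The resulting path stays within $2\eta L$ of $K$ and has length at most $(1+3\eta)L\le3L$. Applying Lemma 4.3 to each class gives

$$\sum_{k<N}\delta_k\le3p\,C_{d+1}(2\eta L)^\beta(3L)^{1-\beta}\le9p\,C_{d+1}\eta^\beta L.$$

By (4.14) and (4.15), $L\le L/2+2C_*s_1$. This proves (4.18).

*Step 5: finiteness.* We show that

$$C':=\sup_k\Big(\operatorname{dist}(z_k,Z)-\frac\eta2\|z_k-z_0\|\Big)<\infty.$$

Otherwise, along a subsequence, $\|z_k\|\to\infty$, $z_k/\|z_k\|\to u$ and $\operatorname{dist}(z_k,Z)\ge\frac\eta2\|z_k-z_0\|$. For $(x,g)\in G(M)$, divide $\langle g_{m_k}-g,z_k-x\rangle\ge0$ by $\|z_k\|$. Since $g_{m_k}\to0$, the limit gives $\langle g,u\rangle\le0$.

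For $x^*\in Z$ and $t\ge0$, we thus have $\langle g,x-x^*-tu\rangle\ge0$ on $G(M)$. By maximality, $x^*+tu\in Z$. Taking $t=\|z_k\|$ gives $\operatorname{dist}(z_k,Z)=o(\|z_k\|)$ along the subsequence, a contradiction.

Hence $D\le\eta L/2+C'$, and (4.18) gives $L\le\max\{2C'/\eta,4C_*s_1\}$ for every $N$. So $\{y_n\}$ has finite length and converges. Its limit lies in $Z$, because $g_n\to0$ and $G(M)$ is closed. Letting $N\to\infty$ in (4.18) gives (4.11). □

**Theorem 4.5.** *Under Assumption 3.1, the sequence $\{x_n\}$ of Algorithm 3.2 has finite length and converges to a zero of $F+F_1$.*

*Proof.* Put $p_n=w_n-x_{n+1}$, $q_n=x_{n+1}-y_n$ and $g_n=p_n/\lambda_n$. Step 2 of the algorithm gives $g_n\in My_n$. By (3.1),

$$\|q_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|p_n+q_n\|.$$

Let $\nu=9\mu/8$. Since $\mu<1/9$, we have $\nu>\mu/(1-\mu)$. Therefore, for all large $n$,

$$\|q_n\|+\|\lambda g_n-p_n\|\le\nu\|p_n\|.$$

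Write $a_n=\|x_{n+1}-x_n\|$, so that $\|p_n\|\le a_n+a_{n-1}$. For $v_n=y_n-y_{n-1}$ we have

$$v_n=x_{n+1}-x_n-q_n+q_{n-1},\qquad v_n+\lambda g_n=w_n-x_n-q_n+q_{n-1}+\lambda g_n-p_n.$$

Consequently, for large $n$,

$$\begin{aligned}a_n&\le\|v_n\|+\nu(a_n+2a_{n-1}+a_{n-2}),\\\|v_n+\lambda g_n\|&\le\theta a_{n-1}+\nu(a_n+2a_{n-1}+a_{n-2}).\end{aligned} \tag{4.19}$$

Put $b_n=a_n^2+2a_{n-1}^2+a_{n-2}^2$. Convexity of the square gives

$$\|v_n\|^2\ge(1-4\nu)(a_n^2-\nu b_n),\qquad\|v_n+\lambda g_n\|^2\le(\theta+4\nu)(\theta a_{n-1}^2+\nu b_n).$$

Since $\theta+8\nu<\cos\varphi$, we can choose $\theta'$ with $(\theta+4\nu)/(1-4\nu)<\theta'<\cos\varphi$. Collecting coefficients, we obtain

$$\theta'^2\|v_n\|^2-\|v_n+\lambda g_n\|^2\ge c_0a_n^2-c_1a_{n-1}^2-c_2a_{n-2}^2, \tag{4.20}$$

where $c_1,c_2>0$ and $c_0-c_1-c_2=\theta'^2(1-4\nu)^2-(\theta+4\nu)^2>0$.

Choose $\rho\in(0,1)$ with $c_0\ge c_1/\rho+c_2/\rho^2$, and set $r_n^2=c_0a_n^2+(c_2/\rho)a_{n-1}^2$. The right side of (4.20) is at least $r_n^2-\rho r_{n-1}^2$. Thus a tail of $\{y_n\}$ satisfies (4.10) with $\theta'$ in place of $\theta$.

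By Theorem 4.4, $\sum\|v_n\|<\infty$ and $\{y_n\}$ converges to a zero of $M$. Summing the first inequality of (4.19) over finite ranges and using $4\nu<1$ gives $\sum a_n<\infty$. Finally $q_n\to0$, so $\{x_n\}$ has the same limit. □

## 5. Special cases

### 5.1. Inexact and inertial proximal methods

*Proof of Theorem 1.2(i).* By (1.3), $x_{n+1}-x_n+\lambda g_{n+1}=e_n$ for some $g_{n+1}\in Mx_{n+1}$. Under (1.4), a tail of $\{x_n\}$ satisfies (4.10) with $r_n=0$.

Under (1.5), choose $\theta'\in(\theta,\cos\varphi)$. Then a tail satisfies (4.10) with $\theta'$ in place of $\theta$, $r_n=\theta'\|x_n-x_{n-1}\|$ and $\rho=(\theta/\theta')^2$. In either case Theorem 4.4 applies. □

For example, by Lemma 2.2, any $\theta<1$ is admissible for subdifferentials. Any $\theta<1/2$ is admissible for maximal monotone operators that are $3$-cyclically monotone.

### 5.2. Exact proximal sequences and flows

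**Corollary 5.1.** *Let $M$ be $\varphi$-sectorial on $\mathbb R^d$, with zero set $Z\ne\emptyset$. There is $C$, depending only on $d$ and $\varphi$, such that the following have length at most $C\operatorname{dist}(x_0,Z)$:*

(a) *the sequence $\{J_\lambda^nx_0\}$, for every $\lambda>0$ and $x_0\in\mathbb R^d$;*

(b) *the solution of $\dot x\in-Mx$ with $x(0)=x_0\in\operatorname{dom}M$.*

*Proof.* For (a), use (4.11) with $\theta=\rho=r_n=0$. By (2.1), the first step and all the distances to $Z$ are at most $\operatorname{dist}(x_0,Z)$.

For (b), the exponential formula [9] gives $x(t)=\lim_{\lambda\to0}J_\lambda^{\lfloor t/\lambda\rfloor}x_0$. Length is lower semicontinuous under pointwise convergence, so (b) follows from (a). □

### 5.3. Split monotone inclusion problems

For the data of (1.2), define on $H_1\times H_2$

$$F(x,y)=\big(Bx+T^*(Tx-y),\ Ay+y-Tx\big),\qquad F_1(x,y)=B_1x\times A_1y.$$

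With this choice, Algorithm 3.2 evaluates the resolvents of $B_1$ and $A_1$ separately and does not use $\|T\|$.

**Corollary 5.2.** *Let $H_1,H_2$ be finite dimensional, let $A+A_1$ and $B+B_1$ be $\varphi$-sectorial, and suppose that (1.2) has a solution. Let the $S_n$ be nonexpansive on $H_1\times H_2$, and assume Condition B. Then the iterates of Algorithm 3.2 have finite length and converge to $(x^*,Tx^*)$ for a solution $x^*$ of (1.2).*

*Proof.* The operator $F+F_1$ is the product of $B+B_1$ and $A+A_1$, plus the gradient of $\frac12\|Tx-y\|^2$. It is $\varphi$-sectorial by Lemma 2.2.

Let $\bar x$ solve (1.2). Then $(\bar x,T\bar x)$ is a zero of $F+F_1$. If $(x,y)$ is any zero, monotonicity of $B+B_1$ and $A+A_1$ gives

$$\langle y-Tx,Tx-T\bar x\rangle\ge0,\qquad\langle Tx-y,y-T\bar x\rangle\ge0.$$

Adding these shows that $y=Tx$, and then $x$ solves (1.2). Now apply Theorem 4.5. □

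The split convex minimization problem of [15, Section 5.1] has $\varphi=0$. For its solvable finite dimensional instances, the condition $\theta+9\mu<1$ therefore suffices.

## 6. Examples

**Example 6.1** (proof of Theorem 1.2(ii)). By scaling $M$, we may take $\lambda=1$, and it suffices to treat $\theta=\cos\varphi$. If $\varphi=0$, take $M=0$ and $x_n=(n,0,0)$. Assume from now on that $\varphi>0$.

*The operator.* Put $R_1=1/4$ and $R_{k+1}=R_k^2/4$. Define a continuous function $a$ on $(0,\infty)$ by setting $a=R_k^2$ on $[R_k^2,2R_k]$ and $a=R_1^2$ on $[2R_1,\infty)$, with affine interpolation on the gaps. Then $a$ is positive, nondecreasing and $2$-Lipschitz. Set

$$w(r)=ra(r),\qquad q(r)=\frac{2\sin\varphi}r\int_0^r\sqrt{s\,w(s)w'(s)}\,ds,\qquad p=\sqrt{w^2-q^2}.$$

Since $2\sqrt{sww'}\le(sw)'$, we have $0\le q\le w\sin\varphi$. Thus $p+iq=we^{i\psi}$ with $0\le\psi\le\varphi$. On $\mathbb C\times\mathbb R$, define

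$$M(\zeta,t)=(\Phi\zeta,0),\qquad\Phi\zeta=a(|\zeta|)e^{i\psi(|\zeta|)}\zeta,\qquad\Phi0=0.$$

In the polar frame, the Jacobian of $\Phi$ is almost everywhere

$$D=\begin{pmatrix}p'&-q/r\\q'&p/r\end{pmatrix},\qquad\det D=\frac{ww'}r,\qquad\frac{q'+q/r}2=\sin\varphi\sqrt{\det D}.$$

The functions $w'$, $w/r$, $q'$ and $p'=(ww'-qq')/p$ are bounded, so $\Phi$ is Lipschitz. The symmetric part $P$ of $D$ has determinant $\cos^2\varphi\det D>0$ and a positive diagonal entry. Hence $P$ is positive definite, and

$$|\langle Du,v\rangle-\langle Dv,u\rangle|=2\tan\varphi\sqrt{\det P}\,|\det(u,v)|\le\tan\varphi\,\big(\langle Pu,u\rangle+\langle Pv,v\rangle\big).$$

So $M$ is $\varphi$-sectorial, and its zero set is $\{0\}\times\mathbb R$.

For $r\in[R_k,2R_k]$, restricting the integral to $[R_k^2,r]$ gives $q\ge(1-R_k^2)w\sin\varphi$. Therefore

$$a(r)=R_k^2,\qquad0\le\varphi-\psi(r)\le R_k^2\tan\varphi\qquad(R_k\le r\le2R_k). \tag{6.1}$$

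*The sequence.* We define $x_n=(\zeta_n,t_n)$, with $\varrho_n=|\zeta_n|$, starting from $x_0=(1,0)$. Given $0<\varrho_{n-1}\le1$, put

$$\kappa_n=\cot\varphi\,\sqrt{1-\varrho_{n-1}^2},\qquad m_n(r)=(1+i\kappa_n)a(r)e^{i\psi(r)}.$$

Since $0\le\arg(1+i\kappa_n)\le\pi/2-\varphi$, we have $\operatorname{Re}m_n\ge0$. The continuous function $r|1+m_n(r)|$ is at least $r$ and tends to zero with $r$. So we can choose $\zeta_n$ with $0<\varrho_n\le\varrho_{n-1}$, and then $t_n$, such that

$$\zeta_{n-1}=\zeta_n+(1+i\kappa_n)\Phi\zeta_n,\qquad t_n=t_{n-1}+\varrho_{n-1}w(\varrho_n)\cot\varphi.$$

The error

$$e_{n-1}=x_n-x_{n-1}+Mx_n=(-i\kappa_n\Phi\zeta_n,\ t_n-t_{n-1})$$

is orthogonal to $Mx_n$ and has norm $w(\varrho_n)\cot\varphi$. Thus $\|x_n-x_{n-1}\|=w(\varrho_n)/\sin\varphi$, which is nonincreasing in $n$. Both (1.4) and (1.5) hold with $\theta=\cos\varphi$.

*Divergence.* From $\varrho_{n-1}=\varrho_n|1+m_n(\varrho_n)|$ we get $\varrho_{n-1}^2\ge\varrho_n^2+w(\varrho_n)^2$. Hence $\varrho_n\to0$, and then $\varrho_{n-1}/\varrho_n\to1$.

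Let $k$ be large and $\varrho_n\in[R_k,2R_k]$. Then $R_k\le\varrho_{n-1}\le3R_k$ and $\cot\varphi-\kappa_n=O(R_k^2)$. By (6.1), $\cos\psi(\varrho_n)-\kappa_n\sin\psi(\varrho_n)=O(R_k^2)$. Consequently

$$\varrho_{n-1}-\varrho_n\le\varrho_n\Big(\operatorname{Re}m_n(\varrho_n)+\tfrac12|m_n(\varrho_n)|^2\Big)\le CR_k^2w(\varrho_n)\le C'R_k(t_n-t_{n-1}),$$

where $C,C'$ depend only on $\varphi$. Over these $n$, the left sides add up to at least $R_k/2$. So $t_n$ increases by at least $1/(2C')$ for each large $k$. The intervals $[R_k,2R_k]$ are disjoint, and hence $t_n\to\infty$. □

**Example 6.2** (infinite dimensions). Let $\theta>0$. On $\ell^2\times\mathbb R$, consider

$$M(u,t)=\big((4^{-j}u_j)_{j\ge1},0\big).$$

This is the gradient of a continuous convex quadratic function that has minimizers. Put $u^n_j=(1+4^{-j})^{-n}/j$, and define

$$x_n=(u^n,t_n),\qquad t_0=0,\qquad t_n=t_{n-1}+\theta\|u^n-u^{n-1}\|.$$

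Then (1.3) holds with $\lambda=1$ and $e_n=(0,\theta\|u^{n+1}-u^n\|)$. The norms $\|u^n-u^{n-1}\|$ are nonincreasing, so (1.4) and (1.5) hold.

Between $n=4^j$ and $n=4^{j+1}$, the $j$th coordinate decreases by at least $(e^{-1}-1/16)/j$. Thus $\sum\|u^n-u^{n-1}\|=\infty$ and $t_n\to\infty$. The sequence is unbounded, so it does not converge even weakly.

**Remark 6.3.** Both examples are runs of the recursion in Algorithm 3.2. Take $F=0$, $F_1=M$, $\lambda_1=1$, $\theta_n=\theta$, and the linear nonexpansive mappings

$$S_nx=\frac{\langle x,x_n-x_{n-1}\rangle}{\theta\|x_n-x_{n-1}\|^2}\,e_n.$$

So no choice of $\mu$ extends Theorem 4.5 to $\theta\ge\cos\varphi$. Letting $\varphi\to\pi/2$ shows that no positive constant $\theta$ works for all maximal monotone operators on $\mathbb R^3$ that have a zero.

## 7. Conclusion

For solvable $\varphi$-sectorial inclusions in finite dimensions, the constant step proximal method tolerates all perturbations of type (1.4), and all of type (1.5), exactly when $\theta<\cos\varphi$. In that range its iterates have finite length. The same threshold governs Algorithm 3.2 when $\mu$ is small enough, so the inertial term of [15] can be used there without truncation. For general monotone operators, and in infinite dimensions, the examples show that some safeguard is necessary. We have not treated arbitrarily varying step sizes or the demimetric fixed point constraints of [15].

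## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[2] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., **18**, Part 1 (1970), 1–9.

[3] H. Attouch, J. Bolte and B.F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods*, Math. Program., **137** (2013), 91–129.

[4] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] A. Böhm and A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, arXiv:2003.04201.

[6] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., **362** (2010), 3319–3363.

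[7] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.

[8] H. Brezis and F.E. Browder, *Nonlinear integral equations and systems of Hammerstein type*, Adv. Math., **18** (1975), 115–147.

[9] M.G. Crandall and T.M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math., **93** (1971), 265–298.

[10] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal., **25** (2015), 1211–1239.

[11] A. Daniilidis, R. Deville and E. Durand-Cartagena, *Metric and geometric relaxations of self-contracted curves*, J. Optim. Theory Appl., **182** (2019), 81–109.

[12] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[13] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata, **38** (1991), 211–227.

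[14] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl., **150** (2011), 275–283.

[15] L. Mzimela, A.A. Mebawondu, A. Maharaj, C. Izuchukwu and O.K. Narain, *A new relaxed Tseng method for finding a common solution of fixed point and split monotone inclusion problems*, Nonlinear Funct. Anal. Appl., **29**(1) (2024), 225–258.

[16] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14** (1976), 877–898.

[17] M.V. Solodov and B.F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., **6** (1999), 59–70.

[18] E. Stepanov and Y. Teplitskaya, *Self-contracted curves have finite length*, J. London Math. Soc., **96** (2017), 455–481.

[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

[20] R.F. Wick, *Solution of the field problem of the germanium gyrator*, J. Appl. Phys., **25** (1954), 741–756.

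[21] G. Zames and P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, **6** (1968), 89–108.
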